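\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\pers}{\mathrm{pers}}
\newcommand{\bd}{\mathrm{bd}}
\newcommand{\cost}{\mathrm{cost}}

\begin{document}

\begin{flushleft}
{\Large\textbf{A One-Matching Proof of Correctness for the Dilation-Invariant Bottleneck Grid Search}}

\medskip
Claude. Autonomous unpublished manuscript
\end{flushleft}

\section*{Abstract}

The dilation-invariant bottleneck dissimilarity compares two persistence diagrams after the first has been optimally rescaled. Cao, Vlontzos, Schmidtke, Kainz, and Monod located the optimal scale in an explicit interval and bounded the error of a grid search over that interval. We prove both results in one short argument from the definitions: choose an optimal matching, round its scale to the grid, and keep the matching. No metric property of the bottleneck distance is used. The resulting error bound is half the original one and is attained. The same matching gives a second error bound that does not depend on the rescaled diagram. We also derive the accompanying bounds for tightening the search interval from one pair of inequalities, and correct one of them.

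\medskip
\noindent{\bf Keywords:} Bottleneck distance; Dilation invariance; Grid search; Persistent homology.

\section{Introduction}
\label{sec:intro}

A change of units dilates the persistence diagram of a dataset. To compare a query diagram $A$ with a database diagram $B$ regardless of the units of the query, \citet{cao} minimize the bottleneck distance between $cA$ and $B$ over the factor $c$. They compute this minimum by a grid search. Their main theorem is the correctness of that search (their Theorem 17), which rests on an explicit interval for the optimal factor (their Theorem 15).

The original proof works in the metric space of diagrams. It applies the triangle inequality to $cA$, $B$, and the empty diagram, once for each end of the interval, and then to $cA$, $c'A$, and $B$. In this paper, we work with a single matching between $A$ and $B$. The set of such matchings does not depend on $c$, and both the interval and the error can be read from the cost of an optimal one. The original proof is already short, and we keep its plan of locating the optimal factor and then rounding it. What we remove is the supporting material: the triangle inequality between diagrams, the estimate of the distance between two dilates, the preliminary boundedness proposition, and the appeal to compactness.

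After reviewing related work below, we fix definitions in Section \ref{sec:tda}. Section \ref{sec:grid} contains the whole proof of the main theorem; the rest of Section \ref{sec:methods} gives supplements on which that proof does not depend. Section \ref{sec:examples} tests the bounds on three examples, and Section \ref{sec:discussion} concludes.

\paragraph{Related Work.}

The bottleneck distance entered persistent homology through the stability theorem of \citet{ceh}. We use its standard formulation by partial matchings; \citet{hu} gives an exposition, including a proof of the triangle inequality. \citet{cks} minimize it exactly over shifts along the diagonal. \citet{may} avoid the search for a scale by normalizing diameters, and they also study the best scaling of one distance matrix onto another under a fixed bijection. We know of no proof of the theorem considered here other than that of \citet{cao}, from which the interval and the algorithm are taken.

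\medskip
\noindent{\em Matching under transformations.}
Keeping a matching while moving a transformation to a nearby grid point is an established technique in geometric pattern matching. For translations, see \citet[Lemma 2.1 and Section 3]{agarwal}, who build on \citet{cabello}. Our rounding step is this technique applied to dilations.

\section{Distances Between Persistence Diagrams}
\label{sec:tda}

A {\em persistence diagram} is a finite multiset of points $a=(a_x,a_y)$ with $0\le a_x<a_y<\infty$. This covers the Vietoris--Rips (VR) diagrams of finite metric spaces, once we omit the point $(0,\infty)$, which they all share and which dilation fixes. Write
$$
\pers(a)=\frac{a_y-a_x}{2},\qquad \pers(A)=\max_{a\in A}\pers(a),\qquad \bd(A)=\max_{a\in A}\|a\|_\infty=\max_{a\in A}a_y,
$$
where an empty maximum is $0$. The empty diagram is denoted by $D_0$, and $0A:=D_0$.

\begin{definition}
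A {\em matching} $\gamma$ pairs some points of $A$ bijectively with some points of $B$. For $c\ge0$, its {\em cost} $\cost_\gamma(c)$ is the largest of the following terms:
\begin{equation}
\label{eq:cost}
\|ca-b\|_\infty\ \ (a,b\text{ paired}),\qquad
c\,\pers(a)\ \ (a\in A\text{ unpaired}),\qquad
\pers(b)\ \ (b\in B\text{ unpaired}).
\end{equation}
The {\em bottleneck distance} between $cA$ and $B$ and the {\em dilation-invariant bottleneck dissimilarity} are
$$
\Theta(c)=d_\infty(cA,B)=\min_\gamma\cost_\gamma(c),\qquad
\overline{d_D}(A,B)=\inf_{c>0}\Theta(c).
$$
An {\em optimal dilation} is a number $c\ge0$ with $\Theta(c)=\overline{d_D}(A,B)$.
\end{definition}

Leaving a point unpaired corresponds to sending it to the nearest point of the diagonal. Since $\|b\|_\infty\ge\pers(b)$, the formula gives $\Theta(0)=\pers(B)=d_\infty(D_0,B)$, in agreement with the convention for $0A$.

\section{Computing the Dilation-Invariant Bottleneck Dissimilarity}
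\label{sec:methods}

Throughout, $A$ is nonempty, as the division by $\pers(A)$ in the original statements requires. Set
$$
d_0=\min\{d_\infty(A,B),\,d_\infty(D_0,B)\}=\min\{\Theta(1),\Theta(0)\},
$$
$$
c_{\min}=\frac{\pers(B)-d_0}{\pers(A)}\ge0,\qquad c_{\max}=\frac{\pers(B)+d_0}{\pers(A)}.
$$

\subsection{Correctness of the Grid Search}
\label{sec:grid}

Given a partition $c_{\min}=t_0\le t_1\le\cdots\le t_N=c_{\max}$ with $N\ge1$, the grid search returns
$$
\widehat{d_D}(A,B)=\min_{0\le i\le N}\Theta(t_i).
$$
Let $h$ be the largest gap in the partition. For the uniform partition, $h=2d_0/(N\pers(A))$.

\begin{theorem}
\label{thm:main}
An optimal dilation exists, every optimal dilation lies in $[c_{\min},c_{\max}]$, and
$$
0\le\widehat{d_D}(A,B)-\overline{d_D}(A,B)\le\frac h2\,\bd(A).
$$
In particular, the error for the uniform partition is at most $\dfrac{d_0\,\bd(A)}{N\pers(A)}$.
\end{theorem}

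\begin{proof}
By \eqref{eq:cost}, $\Theta$ is nonnegative, continuous, and piecewise linear on $[0,\infty)$ with finitely many pieces, so it attains its infimum $\delta=\overline{d_D}(A,B)$ at $0$ or at a breakpoint. In particular, $\delta\le d_0$ and $\delta\le\widehat{d_D}(A,B)$. Take any optimal dilation $c$ and a matching $\gamma$ with $\cost_\gamma(c)=\delta$.

An unpaired point $ca$ or $b$ has persistence at most $\delta$. Paired points $ca$ and $b$ differ by at most $\delta$ in each coordinate, hence also in persistence. So the largest persistence on either side exceeds that on the other by at most $\delta$:
\begin{equation}
\label{eq:pers}
|c\,\pers(A)-\pers(B)|\le\delta\le d_0.
\end{equation}
Thus $c\in[c_{\min},c_{\max}]$, and some $t_i$ satisfies $|t_i-c|\le h/2$. Replacing $c$ by $t_i$ changes each term of \eqref{eq:cost} by at most $|t_i-c|\,\bd(A)$, because $\pers(a)\le\|a\|_\infty\le\bd(A)$. Therefore
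\[
\widehat{d_D}(A,B)\le\cost_\gamma(t_i)\le\delta+\frac h2\,\bd(A).\qedhere
\]
\end{proof}

\begin{remark}
\label{rem:uniform}
Theorem \ref{thm:main} contains Theorems 15 and 17 of \citet{cao}, whose error bound is $2d_0\,\bd(A)/(N\pers(A))$. Their Theorem 17 is worded for any partition, but their algorithm and proof use the uniform one. This is the necessary reading: for arbitrary partitions, the error need not tend to $0$ as $N$ grows (Section \ref{sec:examples}).
\end{remark}

\subsection{An Error Bound Independent of the Query}

The ratio $\bd(A)/\pers(A)$ can be arbitrarily large. However, the matching $\gamma$ only pairs points of $cA$ that lie near $B$. Using this in the last step of the proof gives one bound for all queries.

\begin{proposition}
\label{prop:query}
For the uniform partition,
$$
\widehat{d_D}(A,B)-\overline{d_D}(A,B)\le\sqrt{\frac{d_0\,(\bd(B)+d_0)}{N}}\le\frac{\bd(B)}{\sqrt N}.
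$$
\end{proposition}

\begin{proof}
Keep $c$, $\gamma$, $\delta$, and $t_i$ from the previous proof, and let $e\ge0$ be the error. On replacing $c$ by $t_i$, the term of a paired point $a$ changes by at most $|t_i-c|\,a_y$, and $ca_y\le\bd(B)+\delta$. The term of an unpaired point $a$ changes by $|t_i-c|\,\pers(a)$, and $c\,\pers(a)\le\delta$. The other terms do not change. Hence
$$
c\,e\le|t_i-c|\,(\bd(B)+\delta)\le\frac{d_0\,(\bd(B)+d_0)}{N\pers(A)}.
$$
The empty matching costs $\pers(B)$ at $t_0$, so $e\le\pers(B)-\delta\le c\,\pers(A)$ by \eqref{eq:pers}. Thus $e^2\le c\,e\,\pers(A)$, which gives the first inequality. The second follows from $d_0\le\pers(B)\le\bd(B)/2$.
\end{proof}

\subsection{Tightening the Search Interval}

The next result recovers Theorems 20 and 21 of \citet{cao}, with one correction. Their version of (iii) omits the condition $c\ge d_0/\pers(A)$, and Section \ref{sec:examples} shows that it is false without it.

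\begin{theorem}
\label{thm:tight}
Let $B$ be nonempty, and let $a\in A$ and $b\in B$ be any points of largest persistence. Set
$$
c_B=\min\bigg\{\frac{b_x+b_y}{2\,\bd(A)},\,\frac{\pers(B)}{\pers(A)}\bigg\},\qquad
c_A=\max\bigg\{\frac{2\,\bd(B)}{a_x+a_y},\,\frac{\pers(B)}{\pers(A)}\bigg\}.
$$
Then, for $c\ge0$:
\begin{enumerate}[(i)]
\item if $c\le(b_y-d_0)/\bd(A)$, then $\Theta(c)\ge d_0$;
\item if $c\le c_B$, then $\Theta(c)=\pers(B)$;
\item if $c\ge(\bd(B)+d_0)/a_y$ and $c\ge d_0/\pers(A)$, then $\Theta(c)\ge d_0$;
\item if $c\ge c_A$, then $\Theta(c)=c\,\pers(A)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In any matching, $b$ is unpaired or has a partner in $cA$ that dies no later than $c\,\bd(A)$. Likewise, $ca$ is unpaired or has a partner that dies no later than $\bd(B)$. Hence
$$
\Theta(c)\ge\min\{\pers(B),\,b_y-c\,\bd(A)\},\qquad
\Theta(c)\ge\min\{c\,\pers(A),\,ca_y-\bd(B)\}.
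$$
These give (i) and (iii). In (ii) the first minimum equals $\pers(B)$, and in (iv) the second equals $c\,\pers(A)$. In both cases this value is $\max\{c\,\pers(A),\pers(B)\}$, which is the cost of the empty matching.
\end{proof}

Since $c_B<\bd(B)/\bd(A)<c_A$ and $\Theta(c)\ge\Theta(c_B)$ outside $[c_B,c_A)$, the minimum of $\Theta$ is attained in $[c_B,c_A)$. Together with (ii) and (iv), this is Proposition 22 of \citet{cao}.

\section{Application to Examples}
\label{sec:examples}

In all three examples $B=\{(2,4)\}$, so $\pers(B)=1$ and $\bd(B)=4$. All diagrams used are VR diagrams in degree $1$. Indeed, for $x<y\le2x$, a four-point metric space with sides $x$ and diagonals $y$ has diagram $\{(x,y)\}$. For the last example, take two such spaces and set all distances between them to $50$.

\paragraph{Sharpness of Theorem \ref{thm:main}.}
Let $A=\{(1,2)\}$. The two possible matchings give
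$$
\Theta(c)=\min\big\{\max\{c/2,1\},\ 2|c-2|\big\}.
$$
Thus $d_0=1$, $\overline{d_D}(A,B)=0$, and the search interval is $[0,4]$. For the uniform partition with odd $N\ge5$, the grid points nearest to $2$ are $2\pm2/N$. The error is therefore exactly $4/N=d_0\,\bd(A)/(N\pers(A))$. By contrast, any partition with $t_{N-1}\le1$ has error $1$, which justifies Remark \ref{rem:uniform}.

\paragraph{Sharpness of the Rate in Proposition \ref{prop:query}.}
Let $M\ge5$ be an integer coprime to $6$, let $A=\{(M-1,M+1)\}$, and let $N=(M^2-1)/3$. Then
$$
\Theta(c)=\min\big\{\max\{c,1\},\ \max\{|c(M-1)-2|,\,|c(M+1)-4|\}\big\},
$$
so $d_0=1$ and the uniform partition is $t_i=2i/N$. The inequality $\Theta(c)<1$ forces
$$
\frac{M-1}{N}=\frac3{M+1}<c<\frac3{M-1}=\frac{M+1}{N}.
$$
The two ends are consecutive grid points, so $\widehat{d_D}(A,B)=1$. Since $\Theta(3/M)=1-3/M$, the error is at least $3/M=3/\sqrt{3N+1}$. No bound that is independent of $A$ can therefore decay faster than $N^{-1/2}$.

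\paragraph{The Extra Condition in Theorem \ref{thm:tight}(iii).}
Let $A=\{(1,2),(49,50)\}$. The three possible matchings have costs
$$
\max\{c/2,\,1\},\qquad\max\{2|c-2|,\,c/2\},\qquad\max\{|49c-2|,\,|50c-4|,\,c/2\},
$$
so $d_0=1$. Among the points of largest persistence, \citet{cao} select the one that dies last, here $a=(49,50)$. The first assertion of their Theorem 21 would give $\Theta(c)\ge1$ for all $c\ge(\bd(B)+d_0)/a_y=1/10$. However, the second matching costs $4/5$ at $c=8/5$.

This affects the search. On $[0,1/10]$, the first two costs are at least $1$, and the third is at least $\max\{49c-2,\,4-50c\}\ge32/33$. A search cut off at $1/10$ thus returns at least $32/33$ for every $N$, although $\overline{d_D}(A,B)\le4/5$. The search over the full interval of Theorem \ref{thm:main} is unaffected.

\section{Discussion}
\label{sec:discussion}

The correctness of the grid search comes down to two properties of one optimal matching: it nearly preserves the largest persistence, and each term of its cost changes at a bounded rate under dilation. Working with the terms themselves also shows that the rate $a_y$ is incurred only by paired points, which is what yields Proposition \ref{prop:query}. For information retrieval, this means that the grid size can be chosen from the database alone: $N\ge\bd(B)^2/\varepsilon^2$ guarantees an error of at most $\varepsilon$ for every query.

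\end{document}
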